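# Two Independent Lethal Diseases Can Replace the Cause of Death in the Survival-Sacrifice Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard nonparametric estimators of the onset distribution of an occult tumor need either the cause of each death or interim sacrifices. We show that neither is needed if the autopsy also records other lethal diseases, and all diseases and the remaining causes of death act independently. Suppose that deaths occur at all ages and that no disease affects every animal. If two other diseases are lethal on a non-null part of every age interval, then the distributions of tumor onset and of death from the tumor are identified, whatever its lethality. For smooth models with a lethal, but not instantly lethal, tumor and under positivity conditions, this condition is also necessary.

Independence can be weakened to independence within $r$ unobserved classes. Then $4r-1$ lethal diseases identify the model, if their prevalences are continuous and differ between the classes, and $4r-2$ such diseases need not.

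For a study of finite length in which the lethality and separation conditions hold uniformly in age, we construct estimators with the rates that are available when the cause of death is known. The lifetime estimator converges at rate $n^{1/2}$ to a Gaussian process, and the onset estimator converges at rate $n^{1/3}$ in $L_1$. No smoothness of the hazards is required. Under local regularity the onset estimator has a Chernoff limit. For one class and parameters away from the boundary, we obtain efficient estimators of the lifetime distribution and of restricted moments of the onset time.

**AMS 2000 subject classifications:** Primary 62N01, 62G20.

**Keywords and phrases:** survival-sacrifice model, unknown cause of death, identifiability, Berkson's bias, latent classes, isotonic regression, smooth functionals.

## 1. Introduction

Consider an animal exposed to $K$ irreversible diseases that cannot be detected during life. Let $T_{1k}\le T_{2k}\le\infty$ be the time of onset of disease $k$ and the time of death from it, with distribution functions $F_{1k},F_{2k}$ and survival functions $S_{1k},S_{2k}$. Let $C\le\tau$, with distribution function $G$, be the time of death from any other cause. Here $\tau\le\infty$ is the end of the study, when the survivors are sacrificed. The $K$ pairs and $C$ are mutually independent. We observe only

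$$Y=\min(C,T_{21},\dots,T_{2K}),\qquad Z_k=1_{\{T_{1k}>Y\}},\quad k=1,\dots,K. \tag{1.1}$$

Thus $Z_k=1$ if the autopsy finds the animal free of disease $k$. Disease 1 is the tumor of interest, and we want to estimate $F_{11}$ and $F_{21}$.

For $K=1$, with the cause of death added to (1.1), this is the survival-sacrifice model of [9], [14] and [21]. There the Kaplan-Meier estimator of $F_{21}$ has rate $n^{1/2}$. A weighted least squares estimator of $F_{11}$ was introduced in [23]. Its cube root limit and a matching lower bound were found in [10], and efficiency for smooth functionals was studied in [22]. Gomes, Groeneboom and Wellner [11] characterized the joint maximum likelihood estimator, studied its consistency, and computed information bounds for moments.

All these methods require a pathologist to decide which tumors were fatal, and the validity of such decisions has long been in doubt [15]. The law that remains without them is displayed in the introduction of [11]. It consists of two subdensities, built from three unknown distribution functions, and it does not determine $F_{11}$. The established remedies are assumptions on lethality or on the form of the hazards, and the sacrifice of animals at intermediate ages; see [16] and [1]. Experiments with several diseases were analyzed in [20], using serial sacrifice, and [7] and [27] gave nonidentifiability results for such experiments. In [19], transition rates are estimated from the conditions present at death, under restrictions on the hazards over short time intervals. In the autopsy model of reliability theory [17], the observed failures determine death through a known structure function. In (1.1) an unobserved and arbitrary delay separates onset from death.

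Our starting point is that diseases which are independent among the living are negatively correlated among the dead. This is Berkson's bias [5], and it can be inverted. The proportion of tumor-free animals among the *living* turns out to be

$$\frac{S_{11}(t)}{S_{21}(t)}=E(Z_1\mid Y=t)+\frac{c_{123}(t)}{2c_{23}(t)}, \tag{1.2}$$

where $c_{23}$ and $c_{123}$ are mixed central moments of the $Z_k$ among the *dead* of age $t$. The denominator is nonzero when diseases 2 and 3 both cause deaths at that age and neither affects every animal. We use this to prove the following.

1. Two other lethal diseases identify $F_{11}$ and $F_{21}$. In smooth models satisfying positivity conditions, fewer do not (Theorem 2.1).
2. If the diseases are independent only within $r$ latent classes, then $4r-1$ lethal diseases with continuous prevalences that separate the classes suffice. For lifetime studies this number is sharp (Theorems 3.1 and 3.2).
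3. If $\tau<\infty$ and lethality and separation are bounded below at all ages, the rates $n^{1/2}$ and $n^{1/3}$ are retained (Theorem 4.1). For one class and parameters away from the boundary, the information bounds are attained (Theorem 5.1).

Several ingredients are known. At a fixed age, the law of $Z$ lies on the tangential variety of the independence model. Sturmfels and Zwiernik [18] parametrized this variety by cumulants, and (2.2) below is a form of their parametrization. The same law describes the cases in the etiology model of [26], where the background rates are learned from controls; we have no controls. Section 3 uses the three-group method of latent class analysis [3], [2]. We apply it to matrices that cannot be diagonalized, as is done in [6] for decompositions of polynomials. We have not found these structures used for the onset problem.

Sections 2 and 3 treat identification, and Section 4 the estimators and their limits. Smooth functionals are discussed in Section 5 and limitations in Section 6. Some computations are deferred to the Appendix.

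## 2. Identification of the onset and lifetime distributions

In every model considered, the $F_{2k}$ are continuous, $G$ is continuous on $[0,\tau)$, and $F_{2k}(0)=G(0)=0$. Also $Y<\infty$ a.s., and $\bar H(t)=P(Y\ge t)$ is positive for each finite $t\le\tau$. The $F_{1k}$ may have jumps, including one at zero.

For the model that generates the data we further assume that, on $[0,\tau)$, the distribution function $H$ of $Y$ is strictly increasing and all $S_{1k}$ are positive. "Almost every age" refers to $H$ on $[0,\tau)$.

On $[0,\tau)$ put $\Lambda_0=-\log(1-G)$, $\Lambda_k=-\log S_{2k}$ and $\Lambda=\sum_{k=0}^K\Lambda_k=-\log\bar H$. Define

$$R_k=\frac{S_{1k}}{S_{2k}},\qquad w_k=\frac{d\Lambda_k}{d\Lambda},\qquad b_k=R_kw_k.$$

So $1-R_k(t)$ is the prevalence among the living, and $w_k(t)$ is the fraction of the deaths at age $t$ that are due to cause $k$. Disease $k$ is *lethal at $t$* if $w_k(t)>0$. A polynomial is *multiaffine* if it has degree at most one in each variable.

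**Lemma 2.1.** *For almost every age $t$ and every multiaffine $f$,*

$$E\{f(Z)\mid Y=t\}=f(R(t))-\sum_{k=1}^Kb_k(t)\,\partial_kf(R(t)). \tag{2.1}$$

*If $\tau<\infty$, then $E\{f(Z)\mid Y=\tau\}=f(R(\tau))$.*

*Proof.* It suffices to take $f(z)=\prod_{k\in A}z_k$. Let $C_A$ be the minimum of $C$ and the $T_{2j}$ with $j\notin A$. Then $f(Z)=1$ if and only if $T_{1k}>C_A$ for all $k\in A$, and in that case $Y=C_A$. By independence, for $t<\tau$,

$$P\{f(Z)=1,Y\in dt\}=\prod_{k\in A}S_{1k}(t)\,P(C_A\in dt)=\prod_{k\in A}R_k(t)\Big\{1-\sum_{k\in A}w_k(t)\Big\}\,dH(t).$$

This is (2.1). At $\tau$ the first equality still holds, and $P(C_A=\tau)\prod_{k\in A}S_{2k}(\tau)=P(Y=\tau)$. □

Write $m_k(t)=E(Z_k\mid Y=t)$ and $c_A(t)=E\{\prod_{k\in A}(Z_k-m_k(t))\mid Y=t\}$. The lemma gives

$$m_k=R_k-b_k,\qquad c_A=(1-|A|)\prod_{k\in A}b_k. \tag{2.2}$$

In particular $c_{jk}=-b_jb_k$ and $c_{1jk}=-2b_1b_jb_k$ for distinct $j,k\ge2$. Whenever the denominators are nonzero,

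$$R_1=m_1+\frac{c_{1jk}}{2c_{jk}},\qquad w_1=1-\frac{m_1}{R_1}. \tag{2.3}$$

**Theorem 2.1.** *Let $\mathcal A$ be the set of ages at which at least two of the diseases $2,\dots,K$ are lethal.*

*(i) Suppose that $H(\mathcal A\cap I)>0$ for every nonempty open interval $I\subset(0,\tau)$. Then every model with the same law of $(Y,Z)$ has the same $F_{11}$ and $F_{21}$ on $[0,\tau)$.*

*(ii) Suppose that $H(\mathcal A\cap I)=0$ for some such $I$. Suppose also that on $I$ all the distribution functions are twice continuously differentiable, $G'>0$, $F_{21}'>0$, and $F_{1k}'>0$ and $F_{1k}>F_{2k}$ for all $k$. Then there is a model with the same law of $(Y,Z)$ in which both $F_{11}$ and $F_{21}$ are different on $[0,\tau)$.*

*Proof.* (i) The functions $m_k$ and $c_A$ are determined by the law of the data. By (2.3), the two versions of $R_1$ agree at almost every point of $\mathcal A$, and hence on a dense set. Both are right-continuous, so they agree on $[0,\tau)$. The second formula in (2.3) then determines $w_1$ almost everywhere. Finally,

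$$S_{21}(t)=\exp\Big\{-\int_0^tw_1\,d\Lambda\Big\},\qquad S_{11}=R_1S_{21}.$$

(ii) On $I$ the $w_k$ have continuously differentiable versions. For these, $\mathcal A\cap I$ is open and null, hence empty. After shrinking $I$ and relabeling, we may assume that $b_3=\dots=b_K=0$ on $I$.

Let $\chi\ge0$ be smooth and not identically zero, with compact support in $I$. On $I$ put

$$b_1^\varepsilon=e^{\varepsilon\chi}b_1,\quad b_2^\varepsilon=e^{-\varepsilon\chi}b_2,\quad R_k^\varepsilon=m_k+b_k^\varepsilon,\quad w_k^\varepsilon=b_k^\varepsilon/R_k^\varepsilon\quad(k=1,2),$$

omitting the index 2 if $K=1$. Leave the other $R_k$ and $w_k$ with $k\ge1$ unchanged, change nothing outside $I$, and put $w_0^\varepsilon=1-\sum_{k\ge1}w_k^\varepsilon$.

Let $\gamma_k(t)=\exp\{-\int_0^t(w_k^\varepsilon-w_k)\,d\Lambda\}$, which is constant to the right of the support of $\chi$. Define

$$1-G^\varepsilon=\gamma_0(1-G),\qquad S_{2k}^\varepsilon=\gamma_kS_{2k},\qquad S_{1k}^\varepsilon=\gamma_kS_{1k}R_k^\varepsilon/R_k,$$

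where the last ratio is read as 1 outside $I$. On the support of $\chi$ the perturbations tend to zero in $C^1$ as $\varepsilon\downarrow0$. For small $\varepsilon$ we therefore have $w_0^\varepsilon>0$, $R_k^\varepsilon<1$ and $(S_{1k}^\varepsilon)'<0$ there. So these are survival functions with $S_{1k}^\varepsilon\le S_{2k}^\varepsilon$, and the quantile coupling gives a model.

Since $\prod_{k=0}^K\gamma_k=1$, the law of $Y$ is unchanged. The means $m_k$ are unchanged, and so are all $c_A$, by (2.2) and $b_1^\varepsilon b_2^\varepsilon=b_1b_2$. If $\tau<\infty$, so is $R(\tau)$. Hence $(Y,Z)$ has the same law as before. But $m_1>0$ on $I$, so $w_1^\varepsilon>w_1$ where $\chi>0$. To the right of the support of $\chi$, both $S_{11}$ and $S_{21}$ are thus multiplied by a constant smaller than one. □

**Remark 2.1.** Part (i) covers harmless and instantly lethal tumors, and allows any dependence between $T_{11}$ and $T_{21}$. The model also has observable implications: (2.2) gives $c_{jk}\le0$ and $c_{123}^2+4c_{12}c_{13}c_{23}=0$. The last expression is the hyperdeterminant of the $2\times2\times2$ table of autopsy findings [18].

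## 3. Dependent diseases

Frail animals may be prone to several diseases at once. The resulting positive correlation can hide the negative correlation used above. We show that the two effects can be separated.

Let $U\in\{1,\dots,r\}$ be unobserved, with $\pi_u=P(U=u)$. Given $U=u$, suppose that a model as in Section 2 holds, with the $F_{1k}^u$ continuous on $[0,\infty)$. All distributions, including that of $C$, may depend on $u$. We call this an *$r$-class model*. The symbols $F_{11},F_{21},H$ now denote the marginal distributions, and $H$ is still assumed strictly increasing.

Let $\omega_k^u(t)$ be the conditional probability, given $Y=t$, that $U=u$ and that the cause of death is $k\in\{0,\dots,K\}$. Put $\omega^u=\sum_k\omega_k^u$. The *local parameter* at age $t$ is $\theta(t)=(R(t),\omega(t))$, where $R=(R_k^u)$ and $\omega=(\omega_k^u)$.

Let $X=(\prod_{k\in A}Z_k)_{A\subset\{1,\dots,K\}}$. By Lemma 2.1, $m(t)=E(X\mid Y=t)$ equals $\Gamma(\theta(t))$, where

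$$\Gamma_A(\theta)=\sum_{u=1}^r\Big(\omega^u-\sum_{k\in A}\omega_k^u\Big)\prod_{k\in A}R_k^u. \tag{3.1}$$

To invert $\Gamma$, we use the $2r$-dimensional commutative algebra $\mathcal D=(\mathbb R[\epsilon]/(\epsilon^2))^r$. Let $e_u$ and $\epsilon_u$ be the elements $1$ and $\epsilon$ of its $u$th factor. Put $b_k^u=R_k^u\omega_k^u/\omega^u$, with $0/0=0$. Define elements $x_k$ and a linear functional $\ell$ by

$$x_k=\sum_u(R_k^ue_u-b_k^u\epsilon_u),\qquad \ell(e_u)=\ell(\epsilon_u)=\omega^u.$$

Then $\Gamma_A(\theta)=\ell(\prod_{k\in A}x_k)$. So $\Gamma(\theta)$ determines $\ell(f(x))$ for every multiaffine $f$. If all $\omega^u>0$, the bilinear form $(a,a')\mapsto\ell(aa')$ is nondegenerate, since its Gram matrix has the blocks $\omega^u\begin{pmatrix}1&1\\1&0\end{pmatrix}$.

**Definition 3.1.** The parameter $\theta$ is *regular* if the following hold.

- All $\omega^u$ and $R_k^u$ are positive.
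- The powers of $x_1$ span $\mathcal D$.
- There is a partition $\{2,\dots,K\}=B_1\cup B_2$ such that $f\mapsto f(x)$ maps $\mathcal P_i$ onto $\mathcal D$ for $i=1,2$. Here $\mathcal P_i$ is the space of multiaffine polynomials in the variables indexed by $B_i$.

**Lemma 3.1.** *(i) Let $K\ge4r-1$. Suppose that for each $k\ge1$ the numbers $\omega_k^u$ are positive and the numbers $R_k^1,\dots,R_k^r$ are positive and distinct. Then $\theta$ is regular.*

*(ii) If $K\ge2\lceil\log_2r\rceil+3$, then Lebesgue-almost every $\theta$ is regular.*

*Proof.* (i) The minimal polynomial of $x_k$ is $\prod_u(z-R_k^u)^2$. It has degree $2r$, so the powers of $x_k$ span $\mathcal D$. Consequently no proper subspace containing $1$ is invariant under multiplication by $x_k$. Each new variable therefore enlarges the span of the multiaffine monomials, until this span is $\mathcal D$. So $2r-1$ variables in each $B_i$ suffice.

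(ii) Let $d=\lceil\log_2r\rceil+1$, and let the powers of $y$ span $\mathcal D$. The multiaffine monomials in $y,y^2,\dots,y^{2^{d-1}}$ are $1,y,\dots,y^{2^d-1}$, and these span $\mathcal D$. So if $|B_i|\ge d$, some maximal minor of the evaluation map is a nonzero polynomial in $(R,b)$. It vanishes only on a null set. The other two conditions also hold almost everywhere. □

**Lemma 3.2** (Uniqueness lemma). *Let $\theta$ be regular, and let $\theta'$ be any local parameter with $r$ classes, some possibly of weight zero. If $\Gamma(\theta')=\Gamma(\theta)$, then $\theta'$ equals $\theta$ up to a permutation of the classes.*

*Proof.* Consider the pairing $\ell(f(x)g(x))=\ell'(f(x')g(x'))$ on $\mathcal P_1\times\mathcal P_2$. By regularity, its radical in $\mathcal P_i$ is the kernel of evaluation at $x$, which has codimension $2r$. The kernel of evaluation at $x'$ lies in this radical and has codimension at most $2r$. So the two kernels coincide.

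Hence $\alpha_i(f(x))=f(x')$, for $f\in\mathcal P_i$, defines linear bijections of $\mathcal D$. They satisfy $\alpha_i(1)=1$ and

$$\ell'(\alpha_1(a)\alpha_2(a'))=\ell(aa').$$

In particular the form defined by $\ell'$ is nondegenerate. Since $z_1fg$ is also multiaffine,

$$\ell'(x_1'\alpha_1(a)\alpha_2(a'))=\ell(x_1aa')=\ell'(\alpha_1(x_1a)\alpha_2(a')).$$

Thus $\alpha_1(x_1a)=x_1'\alpha_1(a)$, and likewise for $\alpha_2$. It follows that $\alpha_i(P(x_1))=P(x_1')$ for every polynomial $P$. So $\alpha_1=\alpha_2=\alpha$ is an algebra automorphism, with $\alpha(x_k)=x_k'$ for all $k$ and $\ell'\circ\alpha=\ell$.

An automorphism permutes the minimal idempotents, say $\alpha(e_u)=e_{\sigma(u)}$, and then $\alpha(\epsilon_u)=\lambda_u\epsilon_{\sigma(u)}$ for some $\lambda_u$. Applying $\ell'$ gives $\omega'^{\sigma(u)}=\omega^u$ and $\lambda_u=1$. Now $\alpha(x_k)=x_k'$ matches the $R_k^u$ and $b_k^u$, and hence the $\omega_k^u$. □

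**Theorem 3.1.** *Consider an $r$-class model such that*

*(a) $\theta(t)$ is regular at almost every age;*

*(b) the vectors $R^1(t),\dots,R^r(t)$ are distinct for each $t\in(0,\tau)$;*

*(c) if $\tau<\infty$, the product Bernoulli laws with mean vectors $R^u(\tau)$ are linearly independent.*

*Among models with at most $r$ classes, the law of $(Y,Z)$ determines all $\pi_u$, and all $F_{1k}^u,F_{2k}^u,G^u$ on $[0,\tau)$, up to one permutation of the classes.*

*The conditions hold if $K\ge4r-1$ and, for each $k\ge1$, all $\omega_k^u$ are positive almost everywhere and $R_k^1(t),\dots,R_k^r(t)$ are positive and distinct at each finite $t\in(0,\tau]$.*

*Proof.* Take a second model with the same law, adding classes of weight zero if necessary. For a permutation $\sigma$, let $E_\sigma$ be the set of $t\in(0,\tau)$ such that $R'^{\sigma(u)}(t)=R^u(t)$ for all $u$. These sets are relatively closed, and they are disjoint by (b). Their union is dense by Lemma 3.2, so it is $(0,\tau)$. By connectedness, one $E_\sigma$ is the whole interval.

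After relabeling we have $R'=R$, and Lemma 3.2 gives $\omega'=\omega$ almost everywhere. If $\tau<\infty$, then $R'(\tau)=R(\tau)$ by continuity, so (c) and Lemma 2.1 determine $q_u=P(U=u,Y=\tau)$. If $\tau=\infty$, put $q_u=0$. We now know

$$\bar H^u(t):=P(U=u,Y\ge t)=q_u+\int_{[t,\tau)}\omega^u\,dH, \tag{3.2}$$

and therefore

$$\pi_u=\bar H^u(0),\qquad S_{2k}^u(t)=\exp\Big\{-\int_0^t\frac{\omega_k^u\,dH}{\bar H^u}\Big\},\qquad S_{1k}^u=R_k^uS_{2k}^u. \tag{3.3}$$

The middle formula with $k=0$ gives $1-G^u$.

In the last assertion, (a) follows from Lemma 3.1 and (b) is clear. For (c), note that the multiaffine polynomial $\prod_{v\ne u}\{z_v-R_v^v(\tau)\}$ vanishes at $R^v(\tau)$ exactly when $v\ne u$. □

The next construction obtains two decompositions from one interpolation identity, in the spirit of [8]. Here both must also satisfy the sign constraints of the model.

**Theorem 3.2.** *Let $r\ge1$, $K=4r-2$ and $\tau=\infty$. There are two $r$-class models with the same law of $(Y,Z)$, but with different $F_{11}$ and different $F_{21}$. In both, at all ages and for each $k\ge1$, the $\omega_k^u$ are positive and $R_k^1,\dots,R_k^r$ are positive and distinct.*

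*Proof.* For small $\delta,\varepsilon>0$ put

$$D(s)=\prod_{k=1}^K(s-k-\delta),\qquad \rho_k(s)=\frac12+\frac{\varepsilon}{k+\delta-s}.$$

If $f$ is multiaffine, then $D(s)f(\rho(s))$ is a polynomial of degree at most $4r-2$. So the residues of $D(s)f(\rho(s))/\prod_{i=1}^{2r}(s-i)^2$ sum to zero.

Let $Q_i(s)=D(s)/\prod_{j\le2r,\,j\ne i}(s-j)^2$. Then $\lambda_i=-Q_i'(i)/Q_i(i)=\delta^{-1}+O(1)$ is positive for small $\delta$. The residue identity reads

$$\sum_{i=1}^{2r}Q_i'(i)\Big\{f(\rho(i))-\sum_kb_k^i\,\partial_kf(\rho(i))\Big\}=0,\qquad b_k^i=\frac{\varepsilon}{\lambda_i(k+\delta-i)^2}>0. \tag{3.4}$$

The signs of $D(i)$ alternate with $i$, and so do those of $Q_i'(i)$. Taking $f=1$ shows that the weights $|Q_i'(i)|$ have the same sum over odd $i$ as over even $i$.

Put $R_k^i=\rho_k(i)$, $w_k^i=b_k^i/R_k^i$ and $w_0^i=1-\sum_{k\ge1}w_k^i$. For fixed $\delta$ and small $\varepsilon$, all these numbers lie in $(0,1)$. The $R_k^i$ are distinct for fixed $k$, since $\rho_k$ is injective. Define class $i$ by

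$$S_{1k}^i(t)=R_k^ie^{-w_k^it},\qquad S_{2k}^i(t)=e^{-w_k^it},\qquad 1-G^i(t)=e^{-w_0^it}.$$

In each class $Y$ is standard exponential. Mix the odd classes, and separately the even classes, with weights proportional to $|Q_i'(i)|$. By (2.1) and (3.4), the two mixtures give the same law of $(Y,Z)$.

Finally, $b_1^1$ is of order $\varepsilon/\delta$, whereas $b_1^i=O(\varepsilon\delta)$ for $i>1$. So we can arrange that $w_1^1>w_1^i$ for $i>1$. Then $e^{-w_1^1t}$ occurs in $S_{11}$ and $S_{21}$ for the odd mixture only. □

Estimation will require a smooth inverse of $\Gamma$.

**Lemma 3.3.** *Let $\Theta$ be a compact set of regular parameters with $R_1^1<\dots<R_1^r$. There is a $C^\infty$ map $\Phi_0$ on $\mathbb R^{2^K}$ such that $\Phi_0(\Gamma(\theta))=\theta$ on $\Theta$.*

*Proof.* Fix $\theta_0\in\Theta$. Choose $f_i\in\mathcal P_1$ and $g_j\in\mathcal P_2$, with $f_1=g_1=1$, whose values at $x$ form two bases of $\mathcal D$ for all $\theta$ near $\theta_0$. The matrices $M_0=(\ell(f_ig_j))$ and $M_1=(\ell(x_1f_ig_j))$ are linear in $m=\Gamma(\theta)$.

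The matrix $L=M_1M_0^{-1}$ represents multiplication by $x_1$. So $R_1^u$ is a double eigenvalue of $L$, and

$$R_1^u=\frac1{4\pi\mathrm i}\oint z\operatorname{tr}(z-L)^{-1}dz,$$

with the integral over a fixed small circle. This is smooth in $m$.

For a polynomial $P$ we have $P(x_1)=\sum_iP(L)_{1i}f_i(x)$. This expresses $\ell(P(x_1))$ and $\ell(P(x_1)x_k)$, for $k\notin B_1$, as smooth functions of $m$ and the coefficients of $P$. For $k\in B_1$, use the $g_j$ instead.

By Hermite interpolation, $e_u$ and $n_u=(x_1-R_1^u)e_u=-b_1^u\epsilon_u\ne0$ are polynomials in $x_1$ whose coefficients are smooth in $R_1^1,\dots,R_1^r$. The formulas

$$\omega^u=\ell(e_u),\qquad R_k^u=\frac{\ell(n_ux_k)}{\ell(n_u)},\qquad \omega_k^u=\omega^u-\frac{\ell(e_ux_k)}{R_k^u}\quad(k\ge1)$$

therefore give a smooth map on a neighborhood of $\Gamma(\theta_0)$ that inverts $\Gamma$ near $\theta_0$.

By Lemma 3.2, $\Gamma$ is injective on the compact set $\Theta$, so its inverse is continuous. On a smaller neighborhood our map thus agrees with this inverse at all points of $\Gamma(\Theta)$. A partition of unity completes the proof. □

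**Remark 3.1.** The survivors at $\tau$ follow an ordinary latent class model. The three lemmas apply to it with $\mathbb R^r$ in place of $\mathcal D$. The eigenvalues of $L$ are then simple, $\omega^u=\ell(e_u)$ and $R_k^u=\ell(e_ux_k)/\omega^u$. This is the classical method of [3]. It expresses the class proportions among the survivors as a smooth function of $E(X\mid Y=\tau)$.

## 4. The estimators and their limit distributions

Let $\tau<\infty$. We observe $n$ independent copies of $(Y,Z)$, with empirical measure $\mathbb P_n$, and $\mathbb H_n$ is the empirical law of $Y$. For a known $\eta>0$ we assume one of the following.

**(A)** $r=1$, $K\ge3$ and $P(Y=\tau)\ge\eta$. Moreover $R_1,R_2,R_3\ge\eta$ on $[0,\tau]$, and $w_2,w_3\ge\eta$ at almost every age.

**(B)** The number of classes $r\ge2$ is known, $K\ge4r-1$, and all $q_u\ge\eta$. For $k\ge1$ and $u\ne v$, we have $R_k^u\ge\eta$ and $|R_k^u-R_k^v|\ge\eta$ on $[0,\tau]$, and $\omega_k^u\ge\eta$ at almost every age.

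Under (A) we absorb the diseases beyond the third into $C$. Under (B) we label the classes by the order of the $R_1^u$, which does not change with age.

In both cases the inequalities define a compact set $\Theta=\Theta_R\times\Theta_\omega$ of local parameters, with $\Theta_\omega$ convex. We only need the part $\vartheta=(R_1^u,\omega_1^u,\omega^u)_{u\le r}$ of $\theta$. There is a $C^\infty$ map $\Phi$ such that

$$\Phi(\Gamma(\theta))=\vartheta,\qquad\theta\in\Theta. \tag{4.1}$$

Under (B) this follows from Lemma 3.3. Under (A) we have $\vartheta=(R_1,w_1,1)$, and we use (2.3) with a smooth cutoff, which is possible because $|c_{23}|\ge\eta^4$ and $R_1\ge\eta$ on $\Theta$. The proofs below apply to any such product set containing the true local parameters, and to any smooth $\Phi$ satisfying (4.1).

### 4.1. Construction

Divide $[0,\tau)$ into nonrandom bins $I_j=[s_{j-1},s_j)$, $j=1,\dots,J$, such that

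$$p_j=P(Y\in I_j)\asymp n^{-2/3}\quad\text{uniformly in }j. \tag{4.2}$$

Bins of equal length will do if $H$ has a density bounded away from zero and infinity. For other $H$, quantiles of $n^{3/4}$ death times, set aside for this purpose, give (4.2) with probability tending to one.

Let $N_j$ be the number of deaths in $I_j$. Let $\bar X_j$ be the mean of their vectors $X_i$, and $\bar X_{j,-i}$ the mean without animal $i$. On $I_j$ we estimate $\vartheta$ by the jackknife

$$\hat\vartheta_j=N_j\Phi(\bar X_j)-\frac{N_j-1}{N_j}\sum_{i:Y_i\in I_j}\Phi(\bar X_{j,-i}), \tag{4.3}$$

or by a fixed value if $N_j\le1$. As in panel data problems [13], the correction keeps the biases of many small groups from accumulating.

Under (A), let $\hat q_1=\mathbb H_n(\{\tau\})$. Under (B), let $\hat q_u$ be this fraction times the estimated class proportion from Remark 3.1, or zero if there are no survivors. Following (3.2) and (3.3), we estimate $W^u=\pi_uS_{21}^u$ by

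$$\hat W^u(t)=\hat H^u(0)\exp\Big\{-\int_{[0,t]}\frac{\hat\omega_1^u\,d\mathbb H_n}{\hat H^u\vee(\eta/2)}\Big\},\qquad \hat H^u(t)=\hat q_u+\int_{[t,\tau)}\hat\omega^u\,d\mathbb H_n. \tag{4.4}$$

The lifetime estimator is $\hat F_{21}=1-\sum_u\hat W^u$. The onset estimator $\hat F_{11}$ is constant on each bin. Its values are the isotonic regression, with weights $N_j$, of

$$y_j=1-\sum_u\hat W^u(s_{j-1})\hat R_{1,j}^u, \tag{4.5}$$

truncated to $[0,1]$. An empty bin is given the value of a neighboring bin.

### 4.2. Linearization

We write $\lesssim$ for inequality up to a constant depending only on $\eta,K,r$, the chosen smooth maps and the constants in (4.2). Put $\nu=n^{1/3}$, so that $J\lesssim\nu^2$. Define

$$\mu_j=E(X\mid Y\in I_j),\qquad V_j=\sup_{t\in I_j}|R(t)-R(s_{j-1})|,$$

$$\psi(Y,X)=\vartheta(Y)+\Phi'(m(Y))\{X-m(Y)\}.$$

**Lemma 4.1.** *Let $\hat\vartheta$ be the statistic (4.3), computed from $N\ge2$ i.i.d. vectors in the unit cube with mean $\mu$. Then*

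$$\hat\vartheta=\Phi(\mu)+\Phi'(\mu)(\bar X-\mu)+\rho,\qquad |\rho|\lesssim|\bar X-\mu|^2+N^{-1},\quad |E\rho|\lesssim N^{-2}.$$

*In particular $|\hat\vartheta|\lesssim1$ and $E|\rho|^2\lesssim N^{-2}$.*

The proof is in the Appendix. The next lemma explains why the hazards need not be smooth. The map $\Gamma$ is linear in the rough parameter $\omega$, and the parameter $R$ automatically has bounded variation.

**Lemma 4.2.** *We have $\sum_jV_j\lesssim1$ and $|\Phi(\mu_j)-E\{\vartheta(Y)\mid Y\in I_j\}|\lesssim V_j$.*

*Proof.* Each $R_k^u$ is the product of the monotone functions $S_{1k}^u\le1$ and $1/S_{2k}^u\le1/\eta$. This gives the first claim.

Let $\bar\omega_j=E\{\omega(Y)\mid Y\in I_j\}$. By convexity, $\theta_j=(R(s_{j-1}),\bar\omega_j)$ belongs to $\Theta$. By (3.1), $|\mu_j-\Gamma(\theta_j)|\lesssim V_j$, and clearly $|\theta_j-E\{\theta(Y)\mid Y\in I_j\}|\le V_j$. Now use (4.1), the Lipschitz property of $\Phi$, and the linearity of $\vartheta$ in $\theta$. □

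By Bernstein's inequality, the event

$$E_n=\Big\{\max_j|N_j/(np_j)-1|\le n^{-1/12}\Big\}$$

has probability $1-o(n^{-1})$, uniformly under our assumptions. All estimators are bounded, so its complement can be ignored. We write $E^*$ and $\operatorname{Var}^*$ for moments conditional on the bin membership of all animals, on $E_n$. Under this conditioning the bins are independent, and the observations within a bin are i.i.d.

**Lemma 4.3.** *The quantity*

$$E\sup_{t<\tau}\Big|\int_{[0,t]}\hat\vartheta\,d\mathbb H_n-\mathbb P_n\psi1_{\{Y\le t\}}\Big|$$

*is $\lesssim n^{-1/2}$, and it is $o(n^{-1/2})$ for each fixed model.*

*Proof.* We work coordinatewise. For $Y_i\in I_j$ let

$$d_i=\Phi(\mu_j)+\Phi'(\mu_j)(X_i-\mu_j)-\psi(Y_i,X_i).$$

Lemma 4.2 gives $|E^*d_i|\lesssim V_j$. Since $\Phi(m)+\Phi'(m)(X_i-m)$ is Lipschitz in $m$, we also have $|d_i|\lesssim|m(Y_i)-\mu_j|$. Put $\delta_j^2=E\{|m(Y)-\mu_j|^2\mid Y\in I_j\}$.

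Bin $j$ contributes $D_j/n$ to the difference, where $D_j=N_j\rho_j+\sum_{Y_i\in I_j}d_i$. By Lemma 4.1,

$$|E^*D_j|\lesssim\nu^{-1}+\nu V_j,\qquad \operatorname{Var}^*D_j\lesssim1+np_j\delta_j^2.$$

An incomplete bin contributes $O(\nu/n)$. Doob's inequality therefore bounds the expectation in the lemma by a constant times

$$n^{-2/3}+n^{-1/2}\Big(\sum_jp_j\delta_j^2\Big)^{1/2}.$$

The sum is the squared $L_2(H)$ distance between the bounded function $m$ and its bin averages. It tends to zero, because $\max_jp_j\to0$, averaging is a contraction, and uniformly continuous functions of $H(t)$ are dense in $L_2(H)$. □

### 4.3. Rates and limit distributions

Under (A), write $\psi_R$ and $\psi_w$ for the components of $\psi$ belonging to $R_1$ and $w_1$. Put

$$\Psi_t=\frac{\psi_w(Y,X)1_{\{Y\le t\}}}{\bar H(Y)}-\int_0^{t\wedge Y}\frac{w_1\,d\Lambda}{\bar H}. \tag{4.6}$$

Let $\mathbb B$ be two-sided standard Brownian motion, and let $\zeta=\operatorname{argmin}_v\{\mathbb B(v)+v^2\}$, which has Chernoff's distribution.

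**Theorem 4.1.** *Assume (A) or (B), and (4.2).*

*(i) Uniformly over these models,*

$$E\sup_{t<\tau}|\hat F_{21}(t)-F_{21}(t)|\lesssim n^{-1/2},\qquad E\int_{[0,\tau)}|\hat F_{11}-F_{11}|\,dH\lesssim n^{-1/3}.$$

*(ii) The process $\sqrt n(\hat F_{21}-F_{21})$ converges weakly in $\ell^\infty[0,\tau)$ to a centered Gaussian process. Under (A) it equals $S_{21}(t)\sqrt n\,\mathbb P_n\Psi_t+o_p(1)$ uniformly in $t$, and the limit is*

$$S_{21}(t)\,\mathbb B\Big(\int_0^t\frac{E(\psi_w^2\mid Y=s)}{\bar H(s)}\,d\Lambda(s)\Big).$$

*(iii) Let $t_0\in(0,\tau)$. Suppose that $F_{11}$ and $H$ have positive derivatives $f_{11}(t_0)$ and $h(t_0)$ at $t_0$, and that $R$ and a version of $\omega$ are continuous at $t_0$. Then*

$$n^{1/3}\{\hat F_{11}(t_0)-F_{11}(t_0)\}\to_d\Big\{\frac{4\sigma_0^2f_{11}(t_0)}{h(t_0)}\Big\}^{1/3}\zeta,$$

*where $\sigma_0^2=\operatorname{Var}\{\sum_uW^u(t_0)\psi_{R_1^u}\mid Y=t_0\}$.*

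*Proof. The lifetime estimator.* The functions $\psi1_{\{Y\le t\}}$ form a bounded VC class, and $E(\psi\mid Y)=\vartheta(Y)$. By Lemma 4.3, the processes $\int_{[0,t]}\hat\vartheta\,d\mathbb H_n$ are asymptotically linear estimators of $\int_0^t\vartheta\,dH$, with expected uniform error $\lesssim n^{-1/2}$. The $\hat q_u$ have the same properties, being smooth functions of sample means.

Since $\hat\vartheta$ is bounded, the function $1/(\hat H^u\vee\eta/2)$ and the measure $\hat\omega_1^u\,d\mathbb H_n$ have uniformly bounded total variation. Integration by parts in (4.4) now gives

$$E\sup_{t<\tau}|\hat W^u(t)-W^u(t)|\lesssim n^{-1/2}. \tag{4.7}$$

This proves the first bound in (i).

The map $(A,B)\mapsto\int_0^\cdot A\,dB$, with $B$ restricted to a set of uniformly bounded variation, is Hadamard differentiable wherever $A$ has bounded variation [25, Lemma 3.9.17]. The truncation at $\eta/2$ is inactive with probability tending to one. So the delta method gives the Gaussian limit, and under (A) it gives the influence function $S_{21}(t)\Psi_t$. The second term in (4.6) is the compensator of the first. Hence $\Psi_t$ is a martingale in $t$, and its variance is the integral in (ii).

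*Reduction for the onset estimator.* We use the min-max formulas for isotonic regression [4]. Isotonic regression preserves order, commutes with adding constants, and preserves the weighted sum. It is therefore a contraction in the supremum norm and in the weighted $\ell_1$ norm.

Let $y_j^0$ be (4.5) with $W^u$ in place of $\hat W^u$. By (4.7), we may replace $y_j$ by $y_j^0$ in both (i) and (iii). Write

$$y_j^0=F_j+\beta_j+e_j,\qquad F_j=F_{11}(s_{j-1}),\quad e_j=y_j^0-E^*y_j^0.$$

The $e_j$ are conditionally independent. Lemmas 4.1 and 4.2 give

$$|\beta_j|\lesssim\nu^{-2}+V_j,\qquad E^*e_j^2\lesssim\nu^{-1},\qquad E^*e_j^4\lesssim\nu^{-2}. \tag{4.8}$$

*The $L_1$ bound.* Removing the $\beta_j$ costs at most a constant times $\sum_jp_j|\beta_j|\lesssim\nu^{-2}$. Let $\tilde y$ be the isotonic regression of $F_j+e_j$, and put $l=\lceil\nu\rceil$. As in [28], for $l<j\le J-l$,

$$\tilde y_j\le F_{j+l}+\max_{i\le j}|\operatorname{Av}(e_i,\dots,e_{j+l})|,$$

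where $\operatorname{Av}$ is the weighted average. Apply Doob's inequality to the averages of between $2^dl$ and $2^{d+1}l$ terms. This bounds the conditional expectation of the maximum by a constant times $\sum_{d\ge0}(2^dl\nu)^{-1/2}\lesssim\nu^{-1}$. Together with the symmetric lower bound, we get

$$E^*|\tilde y_j-F_j|\lesssim F_{j+l}-F_{j-l}+\nu^{-1}.$$

Multiplying by $p_j$ and summing gives $O(\nu^{-1})$. The $2l$ remaining bins have total mass $O(\nu^{-1})$, and on them the truncated estimator has error at most one. Replacing $F_j$ by $F_{11}(t)$ on each $I_j$ costs $O(\nu^{-2})$. This completes (i).

*The local limit.* Let $t_0\in I_{j_0}$, fix $x\in\mathbb R$, and put $v_j=\nu\sum_{i\le j}p_i-\nu\sum_{i\le j_0}p_i$. Define

$$M_n(v_j)=\nu^{-1}\Big(\sum_{i\le j}-\sum_{i\le j_0}\Big)N_i\{y_i^0-F_{11}(t_0)-x/\nu\},$$

and interpolate linearly. By the switch relation [12], the isotonic regression of $y^0$ at $j_0$ is at most $F_{11}(t_0)+x/\nu$ if and only if the largest minimizer of $M_n$ is nonnegative.

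We argue conditionally on $E_n$, where $N_i=\nu^2(v_i-v_{i-1})\{1+o(1)\}$ uniformly in $i$. Put $\alpha=f_{11}(t_0)/h(t_0)$. On compact sets of $v$, the three parts of $M_n$ behave as follows.

- The terms $F_i-F_{11}(t_0)-x/\nu$ contribute $\alpha v^2/2-xv+o(1)$.
- The terms $\beta_i$ contribute $o(1)$, by (4.8). Indeed, $R$ has bounded variation and is continuous at $t_0$, so its variation over shrinking neighborhoods of $t_0$ tends to zero.
- For the relevant bins, $\mu_i\to m(t_0)$ uniformly. So $N_iE^*e_i^2\to\sigma_0^2$, by Lemma 4.1. Lyapunov's condition holds by (4.8), as there are $O(\nu)$ such bins. The contribution of the $e_i$ thus converges weakly to $\sigma_0\mathbb B$.

It remains to localize the minimizer. By monotonicity and differentiability, there is a $c>0$ such that $|F_{11}(t)-F_{11}(t_0)|\ge c|H(t)-H(t_0)|$ for all $t<\tau$. Hence, for large $n$ and $|v|\ge1$, the first part is at least $c'v^2-2|xv|$, with $c'>0$. The second part is bounded over the whole range, by (4.8) and Lemma 4.2. By Kolmogorov's inequality, the probability that the third part exceeds $c'v^2/2$ in absolute value somewhere on $2^d\le|v|\le2^{d+1}$ is $O(8^{-d})$. So the minimizers are tight.

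By the argmax theorem [25, Theorem 3.2.2], they converge in law to the unique minimizer of $\sigma_0\mathbb B(v)+\alpha v^2/2-xv$. By Brownian scaling, this is distributed as $x/\alpha+(2\sigma_0/\alpha)^{2/3}\zeta$. Since $\zeta$ is symmetric and has a continuous law, (iii) follows. □

**Remark 4.1.** The pointwise rate cannot be improved. For $r=1$, our data can be simulated from the survival-sacrifice data for disease 1, with censoring time $C_{\{1\}}$, by a kernel that does not involve $F_{11}$ or $F_{21}$. So the local minimax lower bound of order $n^{-1/3}$ in [10], restated in [11, (1.4)], applies. It holds when $0<F_{21}(t_0)<F_{11}(t_0)<1$ and the onset and censoring distributions have positive continuous densities at $t_0$.

**Example 4.1.** Under (A), take $\Phi$ from (2.3), and put $\xi_k=Z_k-R_k$. Linearizing the central moments and inserting (2.2) gives

$$\psi_R-R_1=-\frac{\xi_1\xi_2\xi_3+b_2\xi_1\xi_3+b_3\xi_1\xi_2-b_1\xi_2\xi_3}{2b_2b_3},\qquad \psi_w=1-\frac{Z_1}{R_1}+\frac{1-w_1}{R_1}(\psi_R-R_1).$$

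When the cause of death is known, the limit in [10] has the form in (iii), with $\operatorname{Var}(\psi_R\mid Y=t_0)$ replaced by $R_1(1-R_1)/(1-w_1)$. If $R_k=0.8$ and $w_k=0.3$ for $k=1,2,3$, the two variances are $1.853$ and $0.229$. The limit distribution of our estimator is then wider by a factor of about two.

## 5. Smooth functionals

Let $r=1$. For a bounded measurable $\gamma$, consider

$$\kappa=\int_0^\tau\gamma(t)S_{11}(t)\,dt,\qquad \hat\kappa=\int_0^\tau\gamma(t)\hat R_1(t)\{1-\hat F_{21}(t)\}\,dt.$$

The choice $\gamma(t)=pt^{p-1}$, $p\ge1$, gives the restricted moment $E(T_{11}\wedge\tau)^p$. For efficiency we keep the parameters away from the boundary.

**(C)** Condition (A) holds. On $[0,\tau]$, all $R_k$ lie in $[\eta,1-\eta]$, and $w_0,\dots,w_K\ge\eta$ at almost every age. The functions $F_{1k}$ on $[0,\tau]$, and $H$ on $[0,\tau)$, are absolutely continuous with derivatives in $[\eta,1/\eta]$.

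Under (C) we use all $K$ diseases. We take $\theta=(R_1,\dots,R_K,w_1,\dots,w_K)$, and let $\Theta$ be the set defined by the inequalities in (C). Let $P_z(m)$, $z\in\{0,1\}^K$, be the cell probabilities corresponding to the moment vector $m$; they are linear in $m$.

The probabilities $p_\theta(z)=P_z(\Gamma(\theta))$ are positive near $\Theta$. Let $\dot l_\theta$ be their score and $\mathcal I(\theta)$ their Fisher information. Lemma 3.3, applied to a compact neighborhood of $\Theta$, gives a smooth left inverse $\Phi_0$ of $\Gamma$. So $\mathcal I(\theta)$ is invertible. Near $\Gamma(\Theta)$ define the one-step map

$$\Phi_1(m)=\theta'+\mathcal I(\theta')^{-1}\sum_z\dot l_{\theta'}(z)\{P_z(m)-p_{\theta'}(z)\},\qquad\theta'=\Phi_0(m), \tag{5.1}$$

and extend it smoothly. It is again a left inverse of $\Gamma$ on $\Theta$.

**Theorem 5.1.** *Let the bins satisfy (4.2).*

*(i) Assume (A), and let $H$ have a density $h\ge\eta$ on $(0,\tau)$. Then $\hat\kappa-\kappa=\mathbb P_n\tilde l_\kappa+o_p(n^{-1/2})$, where*

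$$\tilde l_\kappa=\frac{\gamma(Y)S_{21}(Y)}{h(Y)}\{\psi_R-R_1(Y)\}1_{\{Y<\tau\}}-\int_0^\tau\gamma(t)S_{11}(t)\Psi_t\,dt.$$

*(ii) Assume (C), and take the components of $\Phi$ from (5.1). Then $\hat\kappa$ and $\hat F_{21}(t)$, for $t<\tau$, are asymptotically efficient in the model of Section 2. The information bounds are $E\tilde l_\kappa^2$ and $S_{21}(t)^2E\Psi_t^2$, where $\psi_R$ and $\psi_w$ are the corresponding components of*

$$\theta(Y)+\mathcal I(\theta(Y))^{-1}\dot l_{\theta(Y)}(Z). \tag{5.2}$$

The proof is given in the Appendix.

## 6. Concluding remarks

The findings for other diseases, which a survival-sacrifice analysis discards, can supply what is missing when the cause of death is unknown. Under (A) or (B), the rates of convergence are unaffected. The constants can be much larger: in Example 4.1, matching the precision obtained with known causes takes about eight times as many animals. The method is therefore aimed at large studies, and we have not examined its finite-sample behavior.

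Conditions (A) to (C) are stronger than what identification needs. They fail if the diseases cause a vanishing fraction of the earliest deaths. Conditions (B) and (C) also require some animals to be diseased at time zero. If the conditions hold only from an age $t_1$ onward, the results apply to the animals alive at $t_1$, who follow a model of the same form. For $r=1$ this estimates $S_{11}$ and $S_{21}$ up to the factor $S_{21}(t_1)$, which lies between $\bar H(t_1)$ and $1$.

We have not determined the optimal rates when lethality degenerates near zero. The behavior of the maximum likelihood estimator, and identification under a continuous frailty distribution, also remain open.

## 7. Appendix

*Proof of Lemma 4.1.* Consider one coordinate of $\Phi$. Let $\Sigma$ be the covariance matrix of $X$ and $\hat\Sigma$ its unbiased estimator. We have $\bar X_{-i}-\bar X=-(X_i-\bar X)/(N-1)$, and these differences sum to zero. Taylor's formula gives

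$$\hat\vartheta=\Phi(\bar X)-\frac1{2N}\operatorname{tr}\{\Phi''(\bar X)\hat\Sigma\}+O(N^{-2}),$$

with a deterministic error bound. This yields the bound on $|\rho|$.

The third mixed moments and the fourth absolute moment of $\bar X-\mu$ are $O(N^{-2})$. Hence

$$E\Phi(\bar X)=\Phi(\mu)+\frac1{2N}\operatorname{tr}\{\Phi''(\mu)\Sigma\}+O(N^{-2}).$$

Also $E\Phi''(\bar X)=\Phi''(\mu)+O(N^{-1})$, and the entries of $\Phi''(\bar X)$ and $\hat\Sigma$ have variances $O(N^{-1})$. So $E\operatorname{tr}\{\Phi''(\bar X)\hat\Sigma\}=\operatorname{tr}\{\Phi''(\mu)\Sigma\}+O(N^{-1})$. The terms of order $N^{-1}$ in $E\hat\vartheta$ therefore cancel. □

*Proof of Theorem 5.1.* (i) Put $\hat S_{21}=1-\hat F_{21}$ and $a=\gamma S_{21}/h$, which is bounded. With all integrals over $[0,\tau)$,

$$\hat\kappa-\kappa=\int\gamma R_1(\hat S_{21}-S_{21})\,dt+\int a(\hat R_1-R_1)\,dH+\int\gamma(\hat R_1-R_1)(\hat S_{21}-S_{21})\,dt.$$

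By Theorem 4.1(ii), the first term gives the integral in $\tilde l_\kappa$. Lemmas 4.1 and 4.2 give $E\int|\hat R_1-R_1|\,dH\lesssim\nu^{-1/2}$, so the third term is $o_p(n^{-1/2})$.

We compare the second term with $\mathbb P_n[a(Y)\{\psi_R-R_1(Y)\}1_{\{Y<\tau\}}]$. The conditional mean of the difference is $O(\sum_jp_j(\nu^{-2}+V_j))=O(\nu^{-2})$. For its variance, let $\bar a_j$ be the $H$-average of $a$ over $I_j$. Up to a constant, bin $j$ contributes

$$p_j\bar a_j\rho_j+\frac1n\sum_{Y_i\in I_j}\Big[\frac{np_j}{N_j}\bar a_j\Phi_R'(\mu_j)(X_i-\mu_j)-a(Y_i)\Phi_R'(m(Y_i))\{X_i-m(Y_i)\}\Big].$$

The terms with $\rho_j$ have total conditional variance $O(\nu^{-4})$. The bracket is bounded by a constant times

$$n^{-1/12}+|a(Y_i)-\bar a_j|+|m(Y_i)-\mu_j|.$$

Bin averages converge in $L_2(H)$, as in Lemma 4.3. So the conditional variance of the difference is $o(n^{-1})$, which proves (i).

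(ii) Differentiate (5.1) at $m=\Gamma(\theta)$. The expression in braces vanishes there, and the two remaining terms containing the derivative of $\Phi_0$ cancel. This leaves $\Phi_1'(m)(X-m)=\mathcal I(\theta)^{-1}\dot l_\theta(Z)$, which gives (5.2).

Let $\alpha$ be bounded with $E\alpha(Y)=0$. Let $\beta$ be an $\mathbb R^{2K}$-valued $C^1$ function with compact support in $(0,\tau)$. Put

$$dH_\varepsilon=(1+\varepsilon\alpha)\,dH,\qquad\theta_\varepsilon=\theta+\varepsilon\beta.$$

On $[0,\tau)$ define $S_{2k}^\varepsilon$ and $1-G^\varepsilon$ by the hazard measures $w_k^\varepsilon\,d\Lambda_\varepsilon$, and put $S_{1k}^\varepsilon=R_k^\varepsilon S_{2k}^\varepsilon$. Under (C) the hazards are bounded and the $R_k$ are Lipschitz. So the derivative of $S_{1k}^\varepsilon$ differs from that of $S_{1k}$ by $O(\varepsilon)$, uniformly almost everywhere, and it stays negative. For small $|\varepsilon|$ this is a path in the model, with score

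$$s=\alpha(Y)+\beta(Y)^\top\dot l_{\theta(Y)}(Z)1_{\{Y<\tau\}}.$$

The closure of these scores contains all functions of this form with square integrable $\beta$ and centered square integrable $\alpha$. By (5.2), it contains $\Psi_t$ and $\tilde l_\kappa$.

Along the path, the derivative of $\Lambda_1(t)$ is

$$\dot\Lambda_1(t)=\int_0^t\Big[\beta_{w_1}(y)+w_1(y)\{\alpha(y)-E(\alpha(Y)\mid Y\ge y)\}\Big]d\Lambda(y)=E(\Psi_ts).$$

The last equality uses $E(\dot l_\theta\mid Y)=0$ and $E(\dot l_\theta\dot l_\theta^\top\mid Y)=\mathcal I(\theta(Y))$. In the same way,

$$\dot\kappa=\int_0^\tau\gamma S_{21}\beta_{R_1}\,dt-\int_0^\tau\gamma S_{11}\dot\Lambda_1\,dt=E(\tilde l_\kappa s).$$

Thus $S_{21}(t)\Psi_t$ and $\tilde l_\kappa$ are gradients that lie in the closure of this tangent space. They are therefore the efficient influence functions. An estimator that is asymptotically linear in the efficient influence function is regular and efficient [24, Lemma 25.23]. □
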